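# An almost perfect surrogate can destroy the consistency of functional kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the kernel estimator of a generalized regression function with surrogate response is consistent whatever the surrogate is. For a Gaussian covariate, the answer is yes in finite dimension and always no in infinite dimension. Given any infinite-dimensional Gaussian law on a separable Banach space and any admissible bandwidth sequences, we construct a surrogate that drives the estimator to a wrong limit along a subsequence. Its correlation with the response is arbitrarily close to one, and the estimator that ignores it remains consistent. The construction also shows that one extra real coordinate can destroy the Lebesgue density theorem for every such Gaussian law.

**Keywords:** *surrogate response; functional variable; kernel estimators; universal consistency; Gaussian measure; log-concavity.*

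**2010 MSC:** 62G08, 28A15, 28C20

## 1. Introduction

Suppose that a curve $X$ and a cheap surrogate $\tilde Y$ are recorded for $N$ individuals, while the response $Y$ is measured for only $n$ of them. Boumahdi, Ouassou and Rachdi (2023) [1] fill in each missing response by kernel regression on $(X,\tilde Y)$, and then smooth the completed sample over $X$. Earlier versions of this estimator $\hat m_R$ are due to Wang (2006) [2] and Ibrahim et al. (2020) [3]. The authors of [1] prove a rate under hypotheses on the surrogate. They also argue that $\hat m_R$ improves on the validation-only estimator $\hat m_V$, the more so as the correlation between $Y$ and $\tilde Y$ increases.

A surrogate is seldom chosen by the statistician, and its fine structure is hard to check. This suggests a question: *when $\hat m_V$ is consistent, can a highly correlated surrogate make $\hat m_R$ inconsistent?*

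For estimators with one smoothing step, much is known. In finite dimension they are universally consistent; see Stone (1977) [4] and Devroye and Wagner (1980) [5]. In metric spaces, consistency is tied to the Lebesgue differentiation theorem [6], and Pestov [7] completed the description of the spaces where the nearest neighbour rule is universally consistent.

For Gaussian measures on Hilbert space, differentiation can fail (Preiss (1981) [8], Preiss, Riss and Tišer (2021) [9]) or hold (Tišer (1988) [10]), and a spectral criterion appears in [11]. The Vitali covering theorem fails for all the infinite-dimensional ones (Tišer (2003) [12]), but by [10] this does not prevent local averages from converging. None of these obstructions affects a continuous regression function.

We show that imputation meets a stronger obstruction. It occurs for every infinite-dimensional covariance and every norm, even when the regression function is constant. The idea of a small mass that dominates many different balls, repeated over many scales, goes back to Preiss's counterexamples (see [7, 8]). The difficulty here is that the law of $X$ is prescribed, and the bandwidth for $\tilde Y$ may decrease arbitrarily slowly. The surrogate can therefore show the estimator only a bounded amount of information at a given scale. We find that information through a log-concavity property of the random walk defined by the kernel weights.

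Section 2 recalls the estimators, Section 3 states the results and Section 4 illustrates them. Sections 5 and 6 contain the proofs.

## 2. Estimation procedure

Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space. Semi-metrics given by continuous seminorms reduce to this case by quotient and completion. Let $(X_i,Y_i,\tilde Y_i)$, $i\le N$, be independent copies of $(X,Y,\tilde Y)\in\mathcal F\times\mathbb R^2$, also independent of that triple. Write $\mu$ for the law of $X$. For a known Borel function $\varphi:\mathbb R\to[0,1]$, the target is
$$m(x)=\mathbb E[\varphi(Y)\mid X=x].$$

The response is observed on $V=\{1,\dots,n\}$ and missing on $\bar V=\{n+1,\dots,N\}$. With the convention $0/0=0$, put
$$W_i(x)=\frac{K(\|X_i-x\|/h)}{\sum_{l\le N}K(\|X_l-x\|/h)},\qquad
U(x,s)=\frac{\sum_{i\in V}\varphi(Y_i)K(\|X_i-x\|/h)K(|\tilde Y_i-s|/b)}{\sum_{i\in V}K(\|X_i-x\|/h)K(|\tilde Y_i-s|/b)}.$$
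The two estimators compared in [1] are
$$\hat m_R(x)=\sum_{i\in V}\varphi(Y_i)W_i(x)+\sum_{j\in\bar V}U(X_j,\tilde Y_j)W_j(x),\qquad
\hat m_V(x)=\frac{\sum_{i\in V}\varphi(Y_i)W_i(x)}{\sum_{i\in V}W_i(x)}.$$
Here $n$, $h$ and $b$ are deterministic sequences indexed by $N$.

## 3. Asymptotic properties

The letters $C$ and $c$ stand for positive constants, and $B(x,r)$ is a closed ball.

**Definition 1.** *An estimator $\hat m$ is consistent if $\mathbb E|\hat m(X)-m(X)|\to0$. The law $\mu$ is infinite-dimensional if no finite-dimensional affine subspace has full measure.*

Our hypotheses are the following.

**(H1)** $cK_0\le K\le CK_0$, where $K_0$ is nonincreasing and log-concave on $[0,\infty)$, with $K_0(0)=1$, $K_0(1/2)>0$ and $K_0(\infty)=0$.

**(H2)** $h\to0$, $b\to0$, $n/N\to p\in[0,1)$, and $n\phi_h(X)\to\infty$ in probability, where $\phi_h(x)=\mathbb EK_0(\|X-x\|/h)$.

**(H3)** $\mathbb EY^2<\infty$ and $m$ is continuous. For each $k\ge1$ there is a continuous function $\pi_k>0$ such that $\mathbb P(\varphi(Y)\ge1-1/k\mid X)\ge\pi_k(X)$.

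Hypothesis (H1) covers the box, triangular, quadratic and Gaussian kernels. Hypothesis (H2) imposes no relation between $h$ and $b$. Hypothesis (H3) holds for a binary response with positive continuous success probability. It also holds for $\varphi=1_{(-\infty,y]}$ in a continuous square-integrable regression model with Gaussian errors.

**Theorem 1.** *Let $\mu$ be an infinite-dimensional Gaussian law, and assume (H1)–(H3). Then $\hat m_V$ is consistent. For every $\varepsilon>0$, however, there are a surrogate $\tilde Y$ with $\mathbb E(\tilde Y-Y)^2\le\varepsilon$ and integers $N_k\to\infty$ such that*
$$\mathbb E\big|\hat m_R(X)-\{p\,m(X)+1-p\}\big|\longrightarrow0\qquad\text{along }N=N_k.$$

Thus $\hat m_R$ behaves as if every missing value of $\varphi(Y)$ were equal to $1$. If $Y$ is not constant, the correlation between $Y$ and $\tilde Y$ tends to one as $\varepsilon\to0$.

The next result, which follows by classical arguments, shows that the assumption on the dimension is necessary.

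**Theorem 2.** *Let $\dim\mathcal F=r<\infty$. Assume (H1), $h\to0$, $b\to0$ and $nh^rb\to\infty$. Then $\hat m_R$ is consistent for every law of $(X,Y,\tilde Y)$.*

The proof of Theorem 1 also yields a statement about differentiation of measures. Give $\mathcal F\times\mathbb R$ the norm $\max(\|x\|,|s|)$.

**Corollary 1.** *Let $\mu$ be an infinite-dimensional Gaussian law on $\mathcal F$, and let $\varepsilon>0$. There are a probability $\nu$ on $\mathcal F\times\mathbb R$ with first marginal $\mu$, a Borel set $E$ with $\nu(E)\le\varepsilon$, and radii $r_k\to0$ such that*
$$\frac{\nu(E\cap B(y,r_k))}{\nu(B(y,r_k))}\longrightarrow1\qquad\text{for }\nu\text{-almost every }y.$$

This applies even to the measures of [10], which themselves satisfy the density theorem.

**Remark 1.** The surrogate in Theorem 1 is one random variable, the same for all $N$, but it depends on the sequences $(n,h,b)$. Its dependence on $X$ is very irregular. There is thus no conflict with Theorem 1 of [1], which restricts the surrogate. Our result shows that such restrictions cannot be replaced by smoothness of $m$ together with a high correlation. The failure is not caused by empty windows, since these give the imputed value $0$.

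## 4. Numerical examples

The values in this section are exact limits, not simulation results.

Let $X$ be Brownian motion with the uniform norm. Let $\varphi(Y)=Y$ indicate a disease of prevalence $\theta=0.01$, independent of $X$. Then $\hat m_V\to0.01$. With the surrogate of Theorem 1, $\hat m_R$ tends along $(N_k)$ to $0.406$ if 60% of the responses are validated, and to $0.208$ if 80% are.

A finite model shows the mechanism. Keep the same $Y$, and let $X$ be uniform on $\{0,1\}^D$ with the Hamming distance. Take $K=1_{[0,1]}$, $h=1$ and $b<1$. The surrogate is the integer code of a vertex. An ill individual reports its own vertex, and a healthy one reports a uniformly chosen vertex of its unit ball.

Consider an individual at $z$ who reports $t\ne z$. In its window, ill individuals have weight $\theta$. Healthy ones must sit at $z$ or $t$, so they have weight $2(1-\theta)/(D+1)$. If $t=z$, the imputed value tends to $\theta$. Hence, as $n\to\infty$ with $n/N\to p$,
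$$\hat m_R\to\theta+(1-p)\frac{(1-\theta)D}{D+1}\left(\frac{\theta}{\theta+2(1-\theta)/(D+1)}-\theta\right).$$

**Table 1.** Limit of $\hat m_R$ when $m\equiv0.01$.

| $p$ | $D=9$ | $D=99$ | $D=999$ | $D=9999$ |
|---|---|---|---|---|
| 60% | 0.024 | 0.138 | 0.336 | 0.394 |
| 80% | 0.017 | 0.074 | 0.173 | 0.202 |

Seen from $z$, the report of an ill neighbour is one random step away, and that of a healthy neighbour is two steps away. The proof below makes this distinction for every Gaussian law, and hides the reports in remote digits of $\tilde Y$.

We do not treat data-driven bandwidths, nor do we determine when the wrong limit can be reached along the whole sequence.

## 5. Proof of Theorem 1

After translating $X$ and restricting to the support of $\mu$, we may assume that $\mu$ is centred and charges every ball. Define the Markov kernel
$$P_h(x,dx')=\frac{K_0(\|x'-x\|/h)}{\phi_h(x)}\,\mu(dx').$$
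Let $Z_0,Z_1,Z_2,Z_3$ be the walk with this kernel and with $Z_0\sim\mu$. For Corollary 1 we also need the *shortened walk*, in which $Z_1=Z_0$ and the later steps are unchanged. Lemmas 1–4 hold for both walks.

**Lemma 1.** *As $h\to0$, $Z_j-Z_0\to0$ in probability for $j\le3$. Under (H2), $n\phi_h(Z_1)\to\infty$ in probability.*

**Proof.** Log-concavity gives $K_0(2v)\le K_0(v)^2$. Therefore
$$P_h\big(z,B(z,2\delta)^c\big)\le K_0(\delta/h)/\mu(B(z,\delta)).$$
If $\|z-Z_0\|\le\delta/2$, the denominator is at least $\mu(B(Z_0,\delta/2))>0$. The first claim follows by induction on $j$.

For $0<t<1$, symmetry of the kernel gives
$$\mathbb P\big(\phi_h(Z_1)\le t\phi_h(Z_0)\big)\le t\iint\frac{K_0(\|z-x\|/h)}{\phi_h(z)}\,\mu(dx)\mu(dz)=t.$$
This proves the second claim. ∎

We want to distinguish one step of the walk from two steps by means of finitely many labels.

**Definition 2.** *An $(\eta,\Lambda)$-labelling consists of a Borel set $\mathcal G$ of pairs of points, a Borel map $q$ into $\{1,\dots,\Lambda\}$, and sets $\mathcal T(z)\subset\{1,\dots,\Lambda\}$ depending measurably on $z$, such that*
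$$\mathbb P\big((Z_1,Z_2)\in\mathcal G,\ q(Z_2)\in\mathcal T(Z_1)\big)\ge1-\eta,\tag{1}$$
$$\mathbb P\big((Z_2,Z_3)\in\mathcal G,\ q(Z_3)\in\mathcal T(Z_1)\big)\le\eta.\tag{2}$$

The essential point will be that $\Lambda$ does not depend on $h$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^J$, and let $|\cdot|$ be the Euclidean norm. A random vector is *strongly log-concave* if its density is $\gamma$ times a log-concave function. We use five known facts.

**(F1)** Marginals of log-concave functions, and linear images of log-concave vectors, are log-concave (Prékopa's theorem; see [13]).

**(F2)** If $Z$ is strongly log-concave and $f$ is Lipschitz, then $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$ [13]. If also $f$ is smooth and $\mathbb E\nabla f(Z)=0$, then $\operatorname{Var}f(Z)\le\frac12\mathbb E|\nabla f(Z)|^2$ [14].

**(F3)** If $\zeta$ is log-concave and $\mathbb P(|\zeta|\le t)\ge3/4$, then $\mathbb E|\zeta|^j\le C_jt^j$, with $C_j$ depending only on $j$ [15].

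**(F4)** If $\zeta\in\mathbb R^D$ is centred and log-concave with covariance $\mathrm{Id}/D$, then $|\zeta|\to1$ in probability as $D\to\infty$, uniformly over such laws [16]. By (F3), $\operatorname{Var}|\zeta|^2\to0$ uniformly.

**(F5)** Every log-concave $\zeta$, centred or not, has Poincaré constant at most $C(\operatorname{Var}|\zeta|^2)^{1/2}$, with $C$ universal ([17] and Cheeger's inequality). In particular, $\|\operatorname{Cov}\zeta\|_{\rm op}\le C(\operatorname{Var}|\zeta|^2)^{1/2}$.

**Lemma 2.** *Let $\kappa:\mathbb R^J\to[0,1]$ be even, log-concave and positive near $0$. Consider the walk with $Z_0\sim\gamma$ and transition density proportional to $\kappa(z'-z)\gamma(z')$. Suppose that*
$$\mathbb E\langle e,Z_2-Z_1\rangle^2\le|e|^2/100\tag{3}$$
*for all $e$ in some subspace of dimension $D$. Then the walk has an $(\eta_D,\Lambda_D)$-labelling, where $\eta_D$ and $\Lambda_D$ depend only on $D$, and $\eta_D\to0$ as $D\to\infty$.*

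**Proof.** In this proof, $o(1)$ and $o_{\mathbb P}(1)$ refer to $D\to\infty$, uniformly in $J$ and $\kappa$.

*Step 1: the walk is log-concave.* The function
$$u(z)=\log\int\kappa(w)e^{-\langle z,w\rangle-|w|^2/2}\,dw$$
is smooth, even and convex, and $\int\kappa(z'-z)\gamma(z')\,dz'=\gamma(z)e^{u(z)}$. An increment from $z$ has density $\kappa(w)e^{-\langle z,w\rangle-|w|^2/2-u(z)}$. Its mean is $-\nabla u(z)$ and its covariance is $\Sigma_z=\nabla^2u(z)$. By (F2), $0\le\Sigma_z\le\mathrm{Id}$.

The density of $(Z_0,Z_1,Z_2)$ is
$$e^{-u(z_0)}\kappa(z_1-z_0)\,e^{-u(z_1)}\kappa(z_2-z_1)\,\gamma(z_2),$$
which is even and log-concave. The density of $Z_1$ is $\gamma(z_1)\int e^{-u(z_0)}\kappa(z_1-z_0)\,dz_0$. By (F1), $Z_2-Z_1$ is symmetric and log-concave, and $Z_1$ is symmetric and strongly log-concave. For the shortened walk, omit $z_0$ and the factors containing it.

*Step 2: in some directions the drift is smaller than the noise.* Put $\bar\Sigma=\mathbb E\Sigma_{Z_1}\le\operatorname{Cov}(Z_2-Z_1)$. By (3) and the min–max principle, $\bar\Sigma$ has $D$ orthonormal eigenvectors with eigenvalues at most $1/100$. Let $\mathcal E$ be their span.

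Fix $e\in\mathcal E$ and put $v=\langle e,\bar\Sigma e\rangle$, so that $|\bar\Sigma e|^2\le v/100$. The function
$$f(z)=\langle e,\nabla u(z)\rangle-\langle\bar\Sigma e,z\rangle$$
is odd and satisfies $\mathbb E\nabla f(Z_1)=0$. Moreover, $\mathbb E|\nabla f(Z_1)|^2\le\mathbb E|\Sigma_{Z_1}e|^2\le v$. The two parts of (F2) give
$$\mathbb E\langle e,\nabla u(Z_1)\rangle^2\le\big(2^{-1/2}+0.1\big)^2v\le\tfrac23v.$$
Since $\mathbb E\langle e,Z_2-Z_1\rangle^2=v+\mathbb E\langle e,\nabla u(Z_1)\rangle^2$, it follows that
$$\mathbb E\langle e,\nabla u(Z_1)\rangle^2\le\tfrac25\,\mathbb E\langle e,Z_2-Z_1\rangle^2\qquad(e\in\mathcal E).\tag{4}$$

*Step 3: one step lands in a thin shell.* Choose a $D\times J$ matrix $L$ with rows in $\mathcal E$ such that $\zeta=L(Z_2-Z_1)$ has covariance $\mathrm{Id}/D$. Define
$$a(z)=-L\nabla u(z),\qquad \xi(z,z')=L(z'-z)-a(z),\qquad \Gamma(z)=\|L\Sigma_zL^{\top}\|_{\rm op}.$$
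By (4), $\mathbb E|a(Z_1)|^2\le0.4$. Apply (F5) conditionally on $Z_1$, and then Jensen's inequality and (F4):
$$\bar\Gamma:=\mathbb E\Gamma(Z_1)\le C(\operatorname{Var}|\zeta|^2)^{1/2}=o(1).$$

The Jacobian of $a$ is $-L\Sigma_z$. Its squared operator norm is at most $\Gamma(z)$, because $\Sigma_z^2\le\Sigma_z$. Thus (F2) gives $\operatorname{Var}|a(Z_1)|\le\bar\Gamma$. Conditioning on $Z_1$ also gives
$$\mathbb E|\langle a(Z_1),\xi(Z_1,Z_2)\rangle|\le\mathbb E\big[|a(Z_1)|\,\Gamma(Z_1)^{1/2}\big]\le\bar\Gamma^{1/2}.$$
Expanding $|\zeta|^2=|a(Z_1)+\xi(Z_1,Z_2)|^2$, we obtain
$$|\xi(Z_1,Z_2)|^2=R^2+o_{\mathbb P}(1),\qquad R^2:=1-(\mathbb E|a(Z_1)|)^2\in[0.6,1].$$
Since $\sqrt{0.4}<0.65$, the set
$$\mathcal G=\Big\{(z,z'):\ |a(z)|\le0.65,\ \ \Gamma(z)\le\bar\Gamma^{1/2},\ \ \big||\xi(z,z')|^2-R^2\big|\le0.001\Big\}$$
contains $(Z_1,Z_2)$ with probability $1-o(1)$.

*Step 4: two steps land outside the shell.* We have
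$$\xi(Z_1,Z_3)=y+\xi(Z_2,Z_3),\qquad y=\xi(Z_1,Z_2)+a(Z_2).$$
Suppose that both $(Z_1,Z_2)$ and $(Z_2,Z_3)$ lie in $\mathcal G$. Then $0.12\le|y|\le2$ and $|\xi(Z_1,Z_3)|\le3$.

Given $(Z_1,Z_2)$, the variable $\langle y,\xi(Z_2,Z_3)\rangle$ is centred, with variance at most $|y|^2\Gamma(Z_2)$. By Chebyshev's inequality, the probability that both pairs lie in $\mathcal G$ and this variable exceeds $0.001$ in absolute value is at most $C\bar\Gamma^{1/2}$. Consequently, outside an event of probability $o(1)$,
$$(Z_2,Z_3)\in\mathcal G\ \Longrightarrow\ R^2+0.01\le|\xi(Z_1,Z_3)|^2\le9.\tag{5}$$

*Step 5: the labels.* Let $\delta=0.004/\sqrt D$ and $Q=\lceil5/\delta\rceil+1$. Colour each $w\in\mathbb R^D$ by
$$\chi(w)=\big(\lfloor w_l/\delta\rfloor\bmod Q\big)_{l\le D}.$$
There are $\Lambda_D=Q^D$ colours. Two points of the same colour are at distance less than $0.004$ or more than $5$.

Put $q(z)=\chi(Lz)$. Let $\mathcal T(z)$ be the set of colours in the ball with centre $Lz+a(z)$ and radius $(R^2+0.001)^{1/2}$. Step 3 gives (1). When the inequalities in (5) hold, the distance from $LZ_3$ to every point of the ball attached to $Z_1$ lies between $0.004$ and $5$. Then $q(Z_3)\notin\mathcal T(Z_1)$, which gives (2). ∎

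**Lemma 3.** *For every $\eta>0$ there is an integer $\Lambda(\eta)$ such that, for all sufficiently small $h$, the walk on $\mathcal F$ has an $(\eta,\Lambda(\eta))$-labelling.*

**Proof.** There are $g_j\in\mathcal F^*$ and $e_j\in\mathcal F$ such that the $g_j(X)$ are independent standard normal variables and $X=\sum_jg_j(X)e_j$ almost surely [18, Section 3.5]. The series is infinite because $\mu$ is infinite-dimensional. Put $\Pi_Jx=\sum_{j\le J}g_j(x)e_j$.

In the definition of the walk, replace $K_0(\|x'-x\|/h)$ by $K_0(\|\Pi_J(x'-x)\|/h)$ and renormalize. The first $J$ coordinates of the new walk form the walk of Lemma 2, with $\kappa(w)=K_0(\|\sum_jw_je_j\|/h)$.

Fix $h$ and let $J\to\infty$. The function $K_0$ has at most one discontinuity, located in $(0,\infty)$. The distribution function of $\|X_1-X_2\|$ is positive and log-concave on $(0,\infty)$, hence continuous there. So the modified kernels converge boundedly, $\mu\otimes\mu$-almost everywhere, and their normalizers converge in $L^1(\mu)$ to $\phi_h>0$. The joint densities of the walks therefore converge in measure. By Scheffé's lemma, the walks converge in total variation.

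Choose $D$ with $\eta_D\le\eta/2$, and $t>0$ with $C_2t^2\le1/100$. By Lemma 1, for all small $h$,
$$\mathbb P\Big(\sum_{j\le D}g_j(Z_2-Z_1)^2>t^2\Big)\le\tfrac18.$$
For such an $h$, take $J\ge D$ so that the two walks are within $\min(1/8,\eta/2)$ in total variation. By Step 1 above and (F3), the finite-dimensional walk satisfies (3). Its labelling, read on the first $J$ coordinates, is an $(\eta,\Lambda_D)$-labelling of the original walk. ∎

For a given surrogate, let $S$ denote a variable whose law given $Z_1=z$ is that of $\tilde Y$ given $X=z$. Write
$$\mathcal K_{z,s}=K_0(\|X-z\|/h)\,K_0(|\tilde Y-s|/b).$$

**Lemma 4.** *Assume (H1)–(H3), and let $0<\varepsilon<1$. There are a surrogate with $\mathbb E(\tilde Y-Y)^2\le\varepsilon$, integers $N_k\to\infty$, and decreasing events $H_k\subset\{\varphi(Y)\ge1-1/k\}$ with $\mathbb P(H_1)\le\varepsilon$, having the following property. For $N=N_k$, put*
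$$A_k(z,s)=\mathbb E[\mathcal K_{z,s}1_{H_k}],\qquad A_k'(z,s)=\mathbb E[\mathcal K_{z,s}1_{H_k^c}].$$
*Then $nA_k(Z_1,S)\to\infty$ and $A_k'(Z_1,S)/A_k(Z_1,S)\to0$ in probability.*

**Proof.** *Step 1: constants.* Let $Y^*$ be a function of $Y$ with finite range $\mathcal A$ and $\mathbb E(Y^*-Y)^2\le\varepsilon/9$. Choose $\delta_0\in(0,\sqrt\varepsilon/3]$ smaller than every gap in $\mathcal A$. Choose $\varepsilon_0\in(0,\varepsilon]$ with $\varepsilon_0(\operatorname{diam}\mathcal A)^2\le\varepsilon/9$, and $c_k\in(0,1)$ with $\mu(\pi_k>c_k)>1-1/k$.

Starting from $M_0=|\mathcal A|$, define recursively
$$\beta_k=\frac{2^{-k}\varepsilon_0c_k}{M_{k-1}},\qquad \ell_k=\Lambda(\beta_k/k^2),\qquad M_k=M_{k-1}(\ell_k+1).$$
None of these numbers depends on $N$.

Next choose $\delta_1,N_1,\delta_2,N_2,\dots$ in that order. With the convention $b_{N_0}=1$, take $\delta_k>0$ such that
$$\delta_k\ell_k\le\tfrac14\min(\delta_{k-1},b_{N_{k-1}}).\tag{6}$$
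Then take $N_k$, larger than its predecessor, such that for $N=N_k$ the walk has a $(\beta_k/k^2,\ell_k)$-labelling $(\mathcal G_k,q_k,\mathcal T_k)$ and
$$\mathbb P(\pi_k(Z_2)\le c_k)\le\frac1k,\qquad K_0\Big(\frac{\delta_k}{2b}\Big)\le\frac{\beta_k}{k^2\ell_k},\qquad \mathbb P\Big(n\phi_h(Z_1)<\frac{k^2\ell_k}{\beta_k}\Big)\le\frac1k.\tag{7}$$
This is possible by Lemmas 1 and 3, since $\{\pi_k>c_k\}$ is open and $b\to0$.

*Step 2: the surrogate.* Given $(X,Y)$, draw independent points $X^{(k)}\sim P_{h_{N_k}}(X,\cdot)$. The *ordinary digits* are
$$T_0=Y^*,\qquad T_k=q_k(X^{(k)})\,1\{(X,X^{(k)})\in\mathcal G_k\}\quad(k\ge1).$$

Let $\tau$ be independent of all these variables, with $\mathbb P(\tau=k)=2^{-k}\varepsilon_0$ for $k\ge1$ and $\mathbb P(\tau=0)=1-\varepsilon_0$. Call the individual *special of level $k$* if $\tau=k\ge1$ and $\varphi(Y)\ge1-1/k$. In that case make two changes:

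- replace $(T_0,\dots,T_{k-1})$ by an independent uniform element of $\mathcal A\times\prod_{1\le l<k}\{0,\dots,\ell_l\}$, a set of size $M_{k-1}$;
- replace $T_k$ by $q_k(X)$.

Let $H_k$ be the event of being special of some level at least $k$, and set
$$\tilde Y=T_0+\sum_{k\ge1}\delta_kT_k.$$

By (6), $\sum_{l>k}\delta_l\ell_l\le\frac13\min(\delta_k,b_{N_k})$ for $k\ge0$. The triangle inequality in $L^2$ gives $\mathbb E(\tilde Y-Y)^2\le\varepsilon$. Two digit strings that agree up to position $k$ give values within $b_{N_k}/2$ of each other. Two that do not agree give values at least $\delta_k/2$ apart.

*Step 3: the contents of a window.* Let $N=N_k$. For $1\le t\le\ell_k$, put
$$\alpha_z(t)=\mathbb P\big(q_k(Z_2)=t,\ \pi_k(Z_2)>c_k\mid Z_1=z\big),$$
$$\omega_z(t)=\mathbb P\big((Z_2,Z_3)\in\mathcal G_k,\ q_k(Z_3)=t\mid Z_1=z\big).$$
Suppose that the $k$-th digit of $s$ is $t\geq 1$. Counting only the special individuals of level $k$ whose digits match those of $s$ up to position $k$, we get
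$$A_k(z,s)\ge K_0(1/2)\,\phi_h(z)\,\beta_k\alpha_z(t).\tag{8}$$
On $H_k^c$ the $k$-th digit is the ordinary one. Separating the cases $T_k=t$ and $T_k\ne t$ gives
$$A_k'(z,s)\le\phi_h(z)\big\{\omega_z(t)+K_0(\delta_k/(2b))\big\}.\tag{9}$$

Generate $S$ by running Step 2 with $X=Z_1$, and identify its auxiliary point $X^{(k)}$ with $Z_2$. Put $T=q_k(Z_2)$. By (1) and (7), the event
$$\Omega_k=\{\tau<k,\ (Z_1,Z_2)\in\mathcal G_k,\ T\in\mathcal T_k(Z_1),\ \pi_k(Z_2)>c_k\}$$
has probability tending to one. On this event the $k$-th digit of $S$ is $T$. Also
$$\mathbb P(\Omega_k,\ T=t\mid Z_1)\le\alpha_{Z_1}(t)\,1\{t\in\mathcal T_k(Z_1)\}.$$
Summing over $t$, and using (2) for the second bound, we find
$$\mathbb P\Big(\Omega_k,\ \alpha_{Z_1}(T)<\frac1{k\ell_k}\Big)\le\frac1k,$$
$$\mathbb P\big(\Omega_k,\ \beta_k\alpha_{Z_1}(T)<k\,\omega_{Z_1}(T)\big)\le\frac k{\beta_k}\,\mathbb E\sum_{t\in\mathcal T_k(Z_1)}\omega_{Z_1}(t)\le\frac1k.$$

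With probability tending to one, each term in the braces of (9) is therefore at most $\beta_k\alpha_{Z_1}(T)/k$. Together with (7) and (8), this shows that
$$\frac{A_k'(Z_1,S)}{A_k(Z_1,S)}\le\frac{2}{kK_0(1/2)},\qquad nA_k(Z_1,S)\ge kK_0(1/2)$$
with probability tending to one. ∎

**End of the proof of Theorem 1.** We now use the full walk. Put $K_i=K(\|X_i-X\|/h)$ and $\bar K=\mathbb E[K_1\mid X]$, which is comparable to $\phi_h(X)$. By (H2) and Chebyshev's inequality given $X$,
$$\frac{\sum_{i\le N}K_i}{N\bar K}\to1,\qquad\frac{\sum_{i\in V}K_i}{n\bar K}\to1,\qquad\frac{\sum_{i\in V}K_i\{\varphi(Y_i)-m(X)\}}{n\bar K}\to0\tag{10}$$
in probability. For the last limit, the conditional mean has $L^1$ norm at most $C\,\mathbb E|m(Z_1)-m(Z_0)|$, which tends to zero by Lemma 1 and the continuity of $m$. Hence $\hat m_V$ is consistent, and
$$\hat m_R(X)=p\,m(X)+1-p-\sum_{j\in\bar V}\{1-U(X_j,\tilde Y_j)\}W_j(X)+o_{\mathbb P}(1).\tag{11}$$

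Let $G(x,s)$ be any $[0,1]$-valued function constructed from the validation sample. By the first limit in (10), with probability tending to one we have $W_j(X)\le CK_0(\|X_j-X\|/h)/(N\phi_h(X))$ for all $j$. The weights sum to at most one, so
$$\mathbb E\sum_{j\in\bar V}G(X_j,\tilde Y_j)W_j(X)\le o(1)+C\,\mathbb EG(Z_1,S),\tag{12}$$
where $(Z_1,S)$ is independent of the sample.

Take the surrogate of Lemma 4 and $N=N_k$. The sum of $n$ independent copies of $\mathcal K_{z,s}1_{H_k}$ is at least $nA_k(z,s)/2$, except with probability at most $4/(nA_k(z,s))$. Since $1-\varphi(Y)\le1/k+1_{H_k^c}$, hypothesis (H1) gives
$$\mathbb E[1-U(z,s)]\le\min\Big\{1,\ \frac1k+\frac4{nA_k(z,s)}+C\,\frac{A_k'(z,s)}{A_k(z,s)}\Big\}.$$
By Lemma 4 and (12) with $G=1-U$, the sum in (11) tends to zero in mean along $(N_k)$. All the terms in (11) are bounded, so the theorem follows. ∎

## 6. Proofs of Corollary 1 and Theorem 2

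**Proof of Corollary 1.** Take $Y=0$, $\varphi\equiv1$, $K_0=1_{[0,1]}$ and $n=\lfloor N/2\rfloor$. Let $h=b$ tend to zero slowly enough for (H2) to hold. Apply Lemma 4 to the shortened walk, with $\min(\varepsilon,1)/2$ in place of $\varepsilon$. Let $\nu$ be the law of $(X,\tilde Y)$, which is now also the law of $(Z_1,S)$.

Put $g(x,s)=\mathbb P(H_1\mid X=x,\tilde Y=s)$ and $E=\{g>1/2\}$. Then $\nu(E)\le\varepsilon$ and $1_{E^c}\le2(1-g)$. Since $H_1^c\subset H_k^c$, the radii $r_k=h_{N_k}$ satisfy
$$\frac{\nu(B(y,r_k)\setminus E)}{\nu(B(y,r_k))}\le\frac{2A_k'(y)}{A_k(y)}.$$
The right side tends to zero in $\nu$-probability, and hence almost everywhere along a subsequence. ∎

**Proof of Theorem 2.** We apply the covering argument of [5] at both stages. Identify $\mathcal F$ with $\mathbb R^r$, and let $\nu$ be the law of $\Xi=(X,\tilde Y)$. Let $\mathcal K(y,y')$ be the product kernel in $U$, and put $\psi(y)=\int\mathcal K(y,y')\,\nu(dy')$.

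Tile $\mathbb R^{r+1}$ by boxes $\mathcal Q$ with sides $ch,\dots,ch,b/2$. For $c$ small, $\psi(y)\ge c'\nu(\mathcal Q)$ whenever $y\in\mathcal Q$. A fixed bounded set meets $O(h^{-r}b^{-1})$ boxes, so $n\psi(\Xi)\to\infty$ in probability. Since $K_0$ decays at least exponentially,
$$\sup_{y'}\int\frac{\mathcal K(y,y')}{\psi(y)}\,\nu(dy)\le C\sup_{y'}\sum_{\mathcal Q}\sup_{y\in\mathcal Q}\mathcal K(y,y')\le C.\tag{13}$$
Restricted to $|y-y'|>\delta$, the same bound tends to zero. Therefore
$$\iint\frac{\mathcal K(y,y')}{\psi(y)}\,|f(y')-f(y)|\,\nu(dy)\nu(dy')\to0$$
for bounded uniformly continuous $f$, and by (13) for every $f\in L^1(\nu)$. Taking $f=\tilde m:=\mathbb E[\varphi(Y)\mid\Xi=\cdot\,]$ and using Chebyshev's inequality gives $\mathbb E|U(\Xi)-\tilde m(\Xi)|\to0$.

The same argument on $\mathbb R^r$ shows that $N\phi_h(X)\to\infty$ in probability, and that the law of $Z_1$ has density at most $C$ with respect to $\mu$. Thus (12) applies with $G=|U-\tilde m|$, and its right side tends to zero.

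We may therefore replace $U$ by $\tilde m$ in $\hat m_R$. The result is a kernel average of independent $[0,1]$-valued responses with conditional means $m(X_i)$. It is consistent by the argument just given. ∎

## References

[1] Boumahdi M., Ouassou I., Rachdi M. Generalized regression function for surrogate scalar response. Mathematical Modeling and Computing. **10** (3), 625–637 (2023).

[2] Wang Q. Nonparametric regression function estimation with surrogate data and validation sampling. Journal of Multivariate Analysis. **97**, 1142–1161 (2006).

[3] Ibrahim F. et al. Regression model for surrogate data in high dimensional statistics. Communications in Statistics – Theory and Methods. **49** (13), 3206–3227 (2020).

[4] Stone C. J. Consistent nonparametric regression. Annals of Statistics. **5**, 595–620 (1977).

[5] Devroye L. P., Wagner T. J. Distribution-free consistency results in nonparametric discrimination and regression function estimation. Annals of Statistics. **8**, 231–239 (1980).

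[6] Forzani L., Fraiman R., Llop P. Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions. IEEE Transactions on Information Theory. **58**, 6697–6708 (2012).

[7] Pestov V. G. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. Preprint, arXiv:2512.17058.

[8] Preiss D. Gaussian measures and the density theorem. Commentationes Mathematicae Universitatis Carolinae. **22** (1), 181–193 (1981).

[9] Preiss D., Riss E., Tišer J. A set of positive Gaussian measure with uniformly zero density everywhere. Journal of the European Mathematical Society. **23** (7), 2439–2466 (2021).

[10] Tišer J. Differentiation theorem for Gaussian measures on Hilbert space. Transactions of the American Mathematical Society. **308**, 655–666 (1988).

[11] The Lebesgue differentiation theorem in infinite dimensions. Preprint, arXiv:2612.15441 (2026).

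[12] Tišer J. Vitali covering theorem in Hilbert space. Transactions of the American Mathematical Society. **355**, 3277–3289 (2003).

[13] Brascamp H. J., Lieb E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis. **22**, 366–389 (1976).

[14] Cordero-Erausquin D., Fradelizi M., Maurey B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. Journal of Functional Analysis. **214**, 410–427 (2004).

[15] Borell C. Convex measures on locally convex spaces. Arkiv för Matematik. **12**, 239–252 (1974).

[16] Klartag B. A central limit theorem for convex sets. Inventiones Mathematicae. **168**, 91–131 (2007).

[17] Bobkov S. G. On isoperimetric constants for log-concave probability distributions. Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics. **1910**, 81–88 (2007).

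[18] Bogachev V. I. Gaussian Measures. Providence, American Mathematical Society (1998).
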